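# The Approximability of Joint Contract and Assignment Design: One Revenue Share Rivals Personalized Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with endogenous supply keeps its providers through two levers: a revenue share common to all of them, and the assignment of requests. The existing solver for this co-design problem guarantees a stationary point of a surrogate objective. We determine how much profit an efficient algorithm can guarantee globally. The benchmark is the first best, which may pay every provider individually and which bounds the long-run profit of every dynamic policy.

Let $\varepsilon$ be the profit margin of the first best. Without computational limits, personalized payments can beat one stationary share by a factor $\Omega(\log(1/\varepsilon))$. We show that, unless P = NP, they improve the best polynomial-time guarantee only by a factor $1+\Theta(\varepsilon\log(1/\varepsilon))$. The optimal ratio for one share is $\frac{\varepsilon}{2}\bigl(1-\Theta(\varepsilon\log\frac1\varepsilon)\bigr)$, and its leading term equals the known optimum for personalized payments. The algorithm combines a convex quadratic program, a local search on its support, and an explicit rule for dividing contested requests. Both levers are needed, since with the share frozen the problem is as hard to approximate as independent set. We also determine, exactly on a logarithmic average, how much revenue becomes efficiently attainable when the share is raised.

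**Keywords:** contract design, assignment, two-sided platforms, endogenous supply, approximation algorithms

## 1 Introduction

Creator programs, crowdsensing markets and edge-computing exchanges depend on providers who leave when their earnings do not cover their costs. Liu et al. [14] model such a platform with one public revenue share and a randomized assignment. They argue that the two levers are substitutes: a provider at risk can be kept with more money per request or with more requests. They prove a first-order condition expressing this, and give a solver that reaches a stationary point of a non-concave surrogate.

Two questions remain. How close to the global optimum can an efficient design come? And how far does the substitution go? In particular, can control of the assignment replace the ability to pay each provider individually?

The first obstacle is selection. The platform must decide which providers to keep. Even with individual payments this is profit-maximizing facility location, whose optimal approximation ratio at margin $\varepsilon$ is about $\varepsilon/2$ [4].

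The second obstacle is the common share. A share high enough for a costly provider overpays all the others. This alone can lose a factor $\Omega(\log(1/\varepsilon))$, even when selection is trivial. One might expect the two losses to multiply.

The third obstacle is that participation is a hard constraint for each provider. Randomized rounding gives a selected provider enough revenue on average over the selection. But exit is irreversible, so the platform cannot average over selections. Every provider in the one chosen pool must break even.

We show that the two losses do not multiply, and that on thin margins the second is absorbed entirely by the first. The method has two steps. A quadratic program first finds offers whose value equals the congestion they cause. A local search restricted to these offers can then stall only after collecting the program's whole value.

Our contributions are the following.

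- **A global guarantee.** If the best single-share design has take rate $\varepsilon$, we find in polynomial time a design with an $\varepsilon/2$ fraction of its profit. The constant $1/2$ is optimal. The leading term extends to objectives that include match quality and retention (Theorems 3.7 and 3.8).
- **The computational value of personalization.** Our main result is that one stationary share attains the ratio $\frac\varepsilon2(1-\Theta(\varepsilon\log\frac1\varepsilon))$ against the first best, with matching upper and lower bounds (Theorem 4.2). The guarantee transfers to the cumulative-wealth exit dynamics (Proposition 2.1).
- **An exchange rate between the levers.** At a frozen share, no $n^{1-\eta}$-approximation is possible for $n$ providers. Multiplying the share by $\lambda$ makes a fraction $\beta(\lambda)$ of the revenue attainable, where $\beta=1-e^{-\lambda\beta}$. This curve is exact on a logarithmic average over $\lambda$ (Proposition 3.1 and Theorem 4.3).

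All results concern the complete-information problem.

## 2 Model and Benchmarks

### 2.1 Platform and Designs

There is a finite set $\mathcal U$ of request types and a set $\mathcal I$ of $n$ providers. Provider $i$ has participation cost $c_i>0$ per period. It generates expected gross revenue $R_{ui}\ge0$ per period if it receives all requests of type $u$. This is the model of [14], with arrival rates absorbed into $R$, zero entries allowed, and no floor on the share. All data are rational.

An *assignment* is a matrix $\pi\ge0$ with $\sum_i\pi_{ui}\le1$ for every $u$. Unassigned mass can be given to any provider in use without harm. Write $R_i=(R_{ui})_u$ and

$$G_i(\pi)=\sum_u\pi_{ui}R_{ui},\qquad G(\pi)=\sum_iG_i(\pi).$$

A *design* $(r,\pi)$ adds a share $r\in[0,1]$. It is *viable* if $rG_i(\pi)\ge c_i$ for every provider that receives positive mass. Its *take rate* is $1-r$ and its *profit* is $(1-r)G(\pi)$.

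### 2.2 First Best and Margin

With personalized payments, a platform can keep any set $A\subseteq\mathcal I$ by paying exactly its costs. Define

$$f(A)=\sum_u\max_{i\in A}R_{ui},\qquad c(A)=\sum_{i\in A}c_i,\qquad \mathrm{FB}=\max_A\,[f(A)-c(A)],$$

with $f(\emptyset)=0$. The *margin* of $A$ is $1-c(A)/f(A)$. An instance has margin $\varepsilon$ if some maximizer does. A viable design that uses the set $A$ earns at most $f(A)-c(A)$.

The gap can be large. Take $L$ providers on separate types, where provider $l$ has revenue $2^l$ and cost $2^l-1$. Then $\mathrm{FB}=L$ and $\varepsilon=2^{-\Theta(L)}$. A take rate $t$ keeps only providers with $2^l\le1/t$, so every viable design earns less than $2$.

### 2.3 Connection to the Exit Dynamics

In [14], provider $i$ starts with wealth $W_{i,0}\ge0$. In each active period its wealth changes by its payment minus $c_i$. It then exits for good with probability $1/(1+e^{\kappa W_{i,t}})$. Assume that under a fixed assignment its realized revenues are i.i.d. across periods and lie in $[0,B]$.

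**Proposition 2.1 (Static benchmarks govern the dynamics).**

(a) *Every policy, with arbitrary adaptive, personalized, nonnegative payments, has expected profit at most $T\cdot\mathrm{FB}+\sum_i(W_{i,0}+2c_i)$ over $T$ periods.*

(b) *Let $(r,\pi)$ be viable with $r<1$, and let $\eta\in(0,1)$. Run $\pi$ with the constant share $r'=r+\eta(1-r)$. For each provider in use, put $\Delta_i=r'G_i(\pi)-c_i>0$ and $\zeta_i=\min\{\kappa,4\Delta_i/B^2\}$. If $W_{i,0}\ge\zeta_i^{-1}\ln\frac{2}{\eta\zeta_i\Delta_i}$ for these providers, then the expected profit in every period is at least $(1-\eta)^2(1-r)G(\pi)$.*

Appendix A.1 gives the proof. An initial buffer is also required in [14]; the one here does not depend on the horizon. Given it, a guarantee relative to FB is a long-run guarantee relative to every dynamic policy.

## 3 Co-Design Solver and Guarantees

Throughout, "polynomial time" means polynomial in the input size and in $1/\eta$, where $\eta$ is an accuracy parameter.

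### 3.1 Why the Contract Must Move

**Proposition 3.1 (Frozen contract).** *Fix a rational $r\in(0,1)$ and $\eta>0$. It is NP-hard to approximate the best profit of a viable design with share $r$ within a factor $n^{1-\eta}$.*

*Proof.* Given a graph on $n$ vertices, create a provider for each vertex. Create a type for each edge, worth $1$ to its endpoints and $0$ to others. Add private unit-value types until each provider values exactly $n$ types, and set $c_i=rn$. A provider breaks even only if it receives all of its types in full. Viable designs therefore correspond to independent sets, with profit proportional to size. Independent set is NP-hard to approximate within $n^{1-\eta}$ [20]. ∎

### 3.2 Offers and the Sharing Rule

A slightly higher share lets a provider tolerate the loss of part of its requests. We measure such losses by inner products.

**Definition 3.2 (Offers).** A *class* $j$ consists of the following rational data:

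- a provider $i(j)$;
- a weight vector $w_j\in\mathbb R_{\ge0}^{\mathcal U}$;
- a nonempty polytope $\mathcal K_j\subseteq[0,1]^{\mathcal U}$ of *bundles*;
- a linear function $\nu_j$, positive on $\mathcal K_j$, whose coefficients vanish wherever $w_j$ does.

An *offer* $e$ is a class together with a bundle $a_e\in\mathcal K_j$. It inherits the weights $w_e=w_j$. Its *value* is $\nu_e=\nu_j(a_e)$ and its *footprint* is the vector $v_e$ with $v_{ue}=a_{ue}w_{ue}$. A multiset $S$ of offers with total footprint $X=\sum_{e\in S}v_e$ is *uncongested* if

$$\langle v_e,X-v_e\rangle\le\nu_e\qquad\text{for all }e\in S.\tag{1}$$

Write $\nu(S)=\sum_{e\in S}\nu_e$. We divide type $u$ by giving offer $e$ the mass

$$p_{ue}=a_{ue}\Bigl(1-\frac{X_u-v_{ue}}{2w_{ue}}\Bigr)^+,\tag{2}$$

with $p_{ue}=0$ if $w_{ue}=0$. A provider receives the total mass of its offers.

**Lemma 3.3 (Sharing rule).** *Rule (2) defines an assignment. If $S$ is uncongested, $e\in S$, and $0\le g_u\le\gamma w_{ue}^2$ for all $u$, then*

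$$\langle g,p_e\rangle\ge\langle g,a_e\rangle-\gamma\nu_e/2.$$

*Proof.* Fix $u$, omit it from the notation, and sum only over offers with $p_e>0$. Ignoring the footprints of the remaining offers,

$$\sum_ep_e\le\sum_ea_e-\sum_{\{e,e'\}}a_ea_{e'}\cdot\frac12\Bigl(\frac{w_{e'}}{w_e}+\frac{w_e}{w_{e'}}\Bigr)\le\sum_ea_e-\sum_{\{e,e'\}}a_ea_{e'}\le1.$$

The last step is Bonferroni's inequality for independent events with probabilities $a_e$. For the second claim, (2) and (1) give

$$\langle g,a_e-p_e\rangle\le\sum_{u:\,w_{ue}>0}g_ua_{ue}\frac{X_u-v_{ue}}{2w_{ue}}\le\frac\gamma2\langle v_e,X-v_e\rangle\le\frac{\gamma\nu_e}2.\qquad∎$$

### 3.3 The Selection Algorithm

We want an uncongested multiset of large value. Unrestricted local search can stall on cheap offers that block valuable ones. To exclude these, given a finite list $J$ of classes, we first solve

$$Q=\max\Bigl\{2\sum_{j}\nu_j(b_j)-\|\xi\|^2\;:\;\xi_u=\sum_jw_{uj}b_{uj},\ \ y_j\ge0,\ \ b_j\in y_j\mathcal K_j\Bigr\}.\tag{3}$$

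The constraints are linear in $(y,b)$. The objective is concave, and it is bounded because $\sum_j\nu_j(b_j)$ is at most a constant times $\|\xi\|$. Such a program can be solved exactly in polynomial time [12].

> **Algorithm 1: Selection of offers**
>
> 1. Solve (3). For each class with $y_j>0$, keep the one offer with bundle $b_j/y_j$. Write $\nu_j$ and $v_j$ for its value and footprint.
> 2. Set $S=\emptyset$. While $\nu(S)<(1-\eta)Q$:
>    - (a) Put $D_j=\nu_j-\langle v_j,X\rangle$. Choose $j$ maximizing $y_jD_j$ and add $\lceil D_j/\|v_j\|^2\rceil$ copies of offer $j$.
>    - (b) For each kept offer in turn, delete copies of it for as long as they violate (1).
> 3. Return $S$ and the assignment (2).

**Proposition 3.4 (Selection).** *Algorithm 1 runs in polynomial time and returns an uncongested $S$ with $\nu(S)\ge(1-\eta)Q$. Moreover, let $O$ be any family of offers from distinct classes with $\sum_{o\in O}a_{uo}\le1$ for all $u$. Then*

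$$Q\ge\sum_{o\in O}\frac{\nu_o^2}{M_o},\qquad\text{where } M_o=\sum_ua_{uo}w_{uo}^2.\tag{4}$$

Appendix A.2 gives the proof. Its core is the optimality condition $\langle\xi,v_j\rangle=\nu_j$: the congestion that a kept offer imposes on the fractional solution equals its own value. A multiset that blocks the whole fractional solution must therefore be worth as much as that solution.

### 3.4 Revenue and Profit Guarantees

Define the nonincreasing, 2-Lipschitz function

$$z(\phi)=\begin{cases}1/2,&0\le\phi\le1/2,\\2\phi(1-\phi),&1/2\le\phi\le1,\\0,&\phi\ge1.\end{cases}$$

For a reference assignment $\pi^*$, write $G_i^*=G_i(\pi^*)$ and $\theta_i=c_i/G_i^*$. Sums involving $\theta_i$ range over providers with $G_i^*>0$. The reference need not be viable, and the algorithms do not know it.

**Theorem 3.5 (Revenue at a given share).** *Given $r\in(0,1]$, one can find in polynomial time a viable design $(r,\pi)$ such that, for every $\pi^*$,*

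$$G(\pi)\ge\sum_iG_i^*\,z(\theta_i/r)-\eta\,G(\pi^*).$$

We also use a weaker bound that is better for very cheap providers. It follows from the standard marginal-contribution argument for submodular functions (cf. [19]).

**Lemma 3.6 (Marginal-contribution bound).** *Theorem 3.5 also holds, for a possibly different design, with $(1-\phi)^+$ in place of $z(\phi)$.*

Appendix A.3 proves both. Near break-even, $z(\phi)$ is twice $1-\phi$. This factor of two is what closes the gap to personalized payments.

**Theorem 3.7 (Profit).** *One can find in polynomial time a viable design whose profit $P$ satisfies both of the following.*

(a) *For every viable design $(r^*,\pi^*)$ with take rate $\varepsilon\in(0,1)$,*

$$P\ge\bigl(\varepsilon^2/2-\eta\bigr)\,G(\pi^*).$$

(b) *For every set $A$ with margin $\varepsilon\in(0,1)$,*

$$P\ge\Bigl(\max\Bigl\{\frac{\varepsilon^2/2}{1+2\varepsilon\ln(2/\varepsilon)},\ \bigl(1-\sqrt{1-\varepsilon}\bigr)^2\Bigr\}-\eta\Bigr)f(A).$$

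The benchmark profits are $\varepsilon G(\pi^*)$ and $\varepsilon f(A)$, so both ratios have leading term $\varepsilon/2$. In (b), individual margins within $A$ may differ arbitrarily. The proof, in Appendix A.4, uses the near-linearity of $z$ close to break-even. Providers with above-average margins compensate for the others, unless their margins are so large that a lower share is more profitable anyway.

The objective of [14] also rewards match quality and retention. Its long-run form, with nonnegative scores $s_{ui}$ and a retention weight $\Lambda\ge0$, is

$$\mathcal J(r,\pi)=\sum_{u,i}\pi_{ui}\bigl[(1-r)R_{ui}+s_{ui}\bigr]+\Lambda\cdot\#\{\text{providers in use}\}.$$

**Theorem 3.8 (Full objective).** *One can find in polynomial time a viable design $(r,\pi)$ such that, for every viable $(r^*,\pi^*)$ with take rate $\varepsilon\in(0,1)$,*

$$\mathcal J(r,\pi)\ge\Bigl(\frac\varepsilon2\cdot\frac{1-\sqrt{\varepsilon/2}}{1+\sqrt{\varepsilon/2}}-\eta\Bigr)\mathcal J(r^*,\pi^*).$$

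Appendix A.5 gives the proof.

## 4 Limits of Efficient Co-Design

### 4.1 The Value of Personalization

Fix a rational $\varepsilon\in(0,1)$. Let $\rho_{\rm one}(\varepsilon)$ be the supremum of the fractions of FB that a polynomial-time algorithm can guarantee with a viable design on all instances of margin $\varepsilon$. Define $\rho_{\rm pers}(\varepsilon)$ in the same way for algorithms that return a set $A$ and earn $f(A)-c(A)$.

The personalized problem was settled by Feige et al. [4]; see also [10]. The greedy rule that ranks providers by marginal revenue per unit cost attains the ratio

$$h(\varepsilon)=1+\frac{(1-\varepsilon)\ln(1-\varepsilon)}{\varepsilon}=\frac\varepsilon2+\frac{\varepsilon^2}6+\cdots,$$

and this is optimal unless P = NP. Part (a) below is their hardness bound, in the form we need. Part (b) is new.

**Theorem 4.1 (Hardness).** *Assume P ≠ NP.*

(a) *No polynomial-time algorithm guarantees a ratio above $h(\varepsilon)$, even with personalized payments. This holds even on instances where a viable design with take rate $\varepsilon$ attains FB.*

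(b) *There is a constant $c_0>0$ such that $\rho_{\rm one}(\varepsilon)\le\frac\varepsilon2\bigl(1-c_0\,\varepsilon\ln\frac1\varepsilon\bigr)$ for all sufficiently small $\varepsilon$.*

Appendix A.6 gives the proof. Part (a) shows that the constant $1/2$ in Theorems 3.7 and 3.8 cannot be raised. At a take rate of 30%, for example, Theorem 3.7(a) gives the ratio $0.15$ and the barrier is $0.168$.

**Theorem 4.2 (Main theorem).** *Assume P ≠ NP. As $\varepsilon\to0$,*

$$\rho_{\rm one}(\varepsilon)=\frac\varepsilon2\Bigl(1-\Theta\bigl(\varepsilon\log\tfrac1\varepsilon\bigr)\Bigr),\qquad\frac{\rho_{\rm pers}(\varepsilon)}{\rho_{\rm one}(\varepsilon)}=1+\Theta\bigl(\varepsilon\log\tfrac1\varepsilon\bigr).$$

*At every margin, $1\le\rho_{\rm pers}(\varepsilon)/\rho_{\rm one}(\varepsilon)\le2$.*

*Proof.* The asymptotics follow from Theorems 3.7(b) and 4.1(b), together with $\rho_{\rm pers}=h$. For the factor 2, it suffices by Theorem 3.7(b) to show $\varepsilon h(\varepsilon)\le2(1-\sqrt{1-\varepsilon})^2$. With $y=(1-\varepsilon)^{-1/2}\ge1$, this reads $y^2-4y+3+2\ln y\ge0$. The left side vanishes at $y=1$ and has derivative $2(y-1)^2/y\ge0$. ∎

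The theorem compares worst-case guarantees. On particular instances, such as the one in Section 2.2, personalization can still help a great deal.

### 4.2 The Exchange Rate Between the Levers

Let $\mathrm{OPT}(r)$ be the largest revenue of a viable design with share $r$. We ask how much of it can be found efficiently at share $\lambda r$. Let $\beta(\lambda)$ be the largest root of $\beta=1-e^{-\lambda\beta}$. This is the giant-component curve of a random graph. It is zero for $\lambda\le1$, and $\beta(\lambda)\sim2(\lambda-1)$ as $\lambda\downarrow1$.

**Theorem 4.3 (Exchange rate).** *Fix rationals $r\in(0,1)$ and $\bar\lambda\in(1,1/r]$, and fix $\eta>0$.*

(a) *Unless P = NP, no polynomial-time algorithm always finds a viable design with share $\bar\lambda r$ and revenue at least $(\beta(\bar\lambda)+\eta)\,\mathrm{OPT}(r)$.*

(b) *A randomized algorithm finds, in expected polynomial time, viable designs $(\lambda r,\pi^\lambda)$ for all $\lambda\in[1,\bar\lambda]$ with*

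$$\mathbb E\int_1^{\bar\lambda}G(\pi^\lambda)\frac{d\lambda}\lambda\ge\Bigl(\int_1^{\bar\lambda}\beta(\lambda)\frac{d\lambda}\lambda-\eta\Bigr)\mathrm{OPT}(r).$$

*Unless NP = RP, $-\eta$ cannot be replaced by $+\eta$.*

Appendix A.7 gives the proof. At a single $\lambda\le2$, Theorem 3.5 gives the fraction $2(\lambda-1)/\lambda^2$, which matches (a) to first order as $\lambda\downarrow1$.

## 5 Related Work

The model and the view of assignment and contract as substitutes are due to Liu et al. [14]. Mladenov et al. [16] and Huttenlocher et al. [9] give constant-factor algorithms for keeping providers viable when thresholds count requests, so that a request helps every provider equally. Neither model has a contract. When thresholds count revenue, Proposition 3.1 rules out such algorithms at a fixed share. Similar independent-set reductions appear in [9] for two-sided departures, and related hardness is known for assignment with minimum quantities [13]. Ben-Porat and Torkan [2] study learning under exposure thresholds with a constant number of providers. Anagnostides et al. [1] analyze marginal-contribution payments under a budget and private costs.

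The closest approximation result is that of Feige et al. [4]. They introduced guarantees parameterized by the cost-to-revenue ratios of the optimum, and solved the personalized problem. Their solution needs to be profitable only in total, whereas ours must let every provider break even at one share. Fair contention resolution [6] equalizes the losses of competing bundles, but only in expectation.

Several of our tools have classical sources. The local search resembles Lovász's degree-splitting argument [15], and program (3) is in the spirit of Motzkin and Straus [17]. The proof of Theorem 4.3 uses a potential of the kind associated with weighted Shapley values [8, 11], and the deletion process of cost-sharing mechanisms [18]. The example in Section 2.2 is the familiar equal-revenue construction (cf. [7]). The lower bounds of Section 4 rest on [3, 5].

## 6 Conclusion

For efficient algorithms, control of the assignment substitutes for personalized contracts. On thin margins, one stationary revenue share attains the same leading guarantee as arbitrary individual payments, and we have determined the order of the remaining difference. The share must be allowed to move for this to hold.

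Two questions stay open. At a fixed margin we determine $\rho_{\rm one}$ only within a factor of two. We also do not know whether $\beta(\lambda)$ is attainable at each $\lambda$ rather than on average.

## A Deferred Proofs

In the proofs, errors of order $\eta$ are absorbed by rescaling $\eta$, and $1/\eta$ is an even integer where a grid requires it.

### A.1 Proof of Proposition 2.1

*Part (a).* Let $\mathcal I_t$ be the active set in period $t$, and let $\tau_i\le T$ be the last active period of provider $i$. Its total payment is $c_i\tau_i+W_{i,\tau_i}-W_{i,0}$. The conditional expected revenue in period $t$ is at most $f(\mathcal I_t)$. The expected profit is therefore at most

$$\sum_{t\le T}\mathbb E[f(\mathcal I_t)-c(\mathcal I_t)]+\sum_i\bigl(W_{i,0}-\mathbb EW_{i,\tau_i}\bigr).$$

Each term of the first sum is at most FB. Wealth starts nonnegative and falls by at most $c_i$ per period. Hence $-W_{i,\tau_i}\le c_iN_i$, where $N_i$ counts the active periods that end with negative wealth. Each such period causes exit with conditional probability at least $1/2$, so $\mathbb EN_i\le2$.

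*Part (b).* Fix a provider in use, drop its index, and continue its wealth process as if it never left. Its increments $Y$ have mean $\Delta$ and lie in an interval of length at most $B$. Hoeffding's lemma gives

$$\mathbb Ee^{-\zeta Y}\le e^{-\zeta\Delta+\zeta^2B^2/8}\le e^{-\zeta\Delta/2}.$$

Since $\zeta\le\kappa$, we have $1/(1+e^{\kappa W})\le e^{-\zeta W}$ for every real $W$. The probability of ever exiting is thus at most

$$e^{-\zeta W_0}\sum_{t\ge1}e^{-t\zeta\Delta/2}\le\frac{2e^{-\zeta W_0}}{\zeta\Delta}\le\eta.$$

Rerouting the requests of departed providers only raises the wealth of the others. So each period has expected profit at least $(1-r')(1-\eta)G(\pi)$. ∎

### A.2 Proof of Proposition 3.4

*Step 1: the bound (4).* Use each $o\in O$ in (3) with $y_o=\nu_o/M_o$ and $b_o=y_oa_o$. Since $\sum_oa_{uo}\le1$, Cauchy–Schwarz gives $\xi_u^2\le\sum_oa_{uo}y_o^2w_{uo}^2$. The objective is therefore at least $\sum_o(2y_o\nu_o-y_o^2M_o)=\sum_o\nu_o^2/M_o$.

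*Step 2: optimality.* At the optimum, $\xi=\sum_jy_jv_j$. If $y_j>0$, then $(y_j,b_j)$ can be scaled up or down feasibly. The derivative in this direction vanishes, so

$$\langle\xi,v_j\rangle=\nu_j.\tag{5}$$

Summing (5) with weights $y_j$ gives $\|\xi\|^2=\sum_jy_j\nu_j=Q$. Summing it over any multiset $S$ of kept offers gives $\langle\xi,X\rangle=\nu(S)$. Hence

$$\sum_jy_jD_j=Q-\nu(S).\tag{6}$$

By (5), $v_j\ne0$. All footprints are nonnegative, so $y_j^2\|v_j\|^2\le\|\xi\|^2=Q$.

*Step 3: progress.* Define

$$\Psi(S)=\nu(S)-\sum_{\{e,e'\}\subseteq S}\langle v_e,v_{e'}\rangle\le\nu(S).$$

While the loop runs, (6) shows that the chosen offer has $y_jD_j\ge\eta Q/|J|$. Adding $d=\lceil D_j/\|v_j\|^2\rceil$ copies raises $\Psi$ by

$$d\Bigl(D_j-\frac{d-1}2\|v_j\|^2\Bigr)\ge\frac{D_j^2}{2\|v_j\|^2}\ge\frac{(y_jD_j)^2}{2Q}\ge\frac{\eta^2Q}{2|J|^2}.$$

Deleting a copy that violates (1) also raises $\Psi$, and it does not increase the left side of (1) for any other copy. One pass of step (b) therefore leaves $S$ uncongested.

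Since $\Psi(\emptyset)=0$, the loop ends within $\lceil2|J|^2/\eta^2\rceil$ iterations. The multiplicity of offer $j$ never exceeds $\nu_j/\|v_j\|^2+1$. Multiplicities are stored in binary, and the number of copies to delete is found by one division. ∎

### A.3 Proofs of Theorem 3.5 and Lemma 3.6

*Proof of Theorem 3.5.* Create a class for each provider $i$ and each $\phi\in\{\frac12,\frac12+\eta,\dots,1-\eta\}$. Put $\gamma=2(1-\phi)/\phi$, and choose rational weights with

$$R_{ui}/\gamma\le w_u^2\le(1+\eta)R_{ui}/\gamma.$$

Let $\nu(a)=\phi\langle R_i,a\rangle$ and $\mathcal K=\{a\in[0,1]^{\mathcal U}:r\nu(a)\ge c_i\}$. Discard empty classes and run Algorithm 1.

By Lemma 3.3 with $g=R_i$, each selected offer earns gross revenue at least

$$\langle R_i,a\rangle-(1-\phi)\langle R_i,a\rangle=\nu(a)\ge c_i/r.$$

The design is therefore viable, and $G(\pi)\ge\nu(S)\ge(1-\eta)Q$.

Now fix $\pi^*$. For each $i$ with $\theta_i/r\le1-\eta$, let $\phi$ be the least grid value with $\phi\ge\theta_i/r$. The column $(\pi^*_{ui})_u$ is a bundle of class $(i,\phi)$. It has $\nu=\phi G_i^*$ and $M\le(1+\eta)G_i^*/\gamma$, so

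$$\frac{\nu^2}M\ge\frac{2\phi(1-\phi)}{1+\eta}G_i^*\ge\frac{z(\theta_i/r)-2\eta}{1+\eta}G_i^*.$$

Every other provider has $z(\theta_i/r)\le2\eta$. Now (4) gives the claim. ∎

*Proof of Lemma 3.6.* Let $F(A)=f(A)-c(A)/r$. Taking the providers with $G_i^*>c_i/r$ shows that

$$\max_AF(A)\ge\sum_iG_i^*(1-\theta_i/r)^+.$$

Put $g=\max_iF(\{i\})$. If $g\le0$, subadditivity gives $\max F=0$, and the empty design suffices. Otherwise $g\le\max F\le ng$.

Start from $A=\emptyset$. Delete a provider whenever this raises $F$, and insert one whenever this raises $F$ by more than $\eta g/n$. There are at most $n^2/\eta$ insertions. At the end, assign each type to its best provider in $A$.

Each $i\in A$ then earns at least $f(A)-f(A\setminus\{i\})\ge c_i/r$, so the design is viable. For any set $O$, monotonicity and submodularity give $f(O)\le f(A)+c(O)/r+\eta g$. Hence $f(A)\ge(1-\eta)\max F$. ∎

### A.4 Proof of Theorem 3.7

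Run both procedures of Appendix A.3 at each share in $\{\eta,2\eta,\dots,1\}$, and keep the most profitable design.

Fix $\pi^*$ with $G(\pi^*)>0$. Let $\theta$ be the random variable that equals $\theta_i$ with probability $G_i^*/G(\pi^*)$, and put $\Pi=P/G(\pi^*)+2\eta$. Both revenue bounds are nondecreasing in $r$ and at most $G(\pi^*)$. Rounding $r$ up to the grid therefore gives, for every real $r\in(0,1)$,

$$\mathbb E\,z(\theta/r)\le\frac\Pi{1-r},\qquad\mathbb E\,(1-\theta/r)^+\le\frac\Pi{1-r}.\tag{7}$$

*Part (a).* Here $\theta\le1-\varepsilon$. Take $r=(1-\varepsilon)/(1-\varepsilon/2)$. Then

$$\Pi\ge(1-r)\,z(1-\varepsilon/2)=\frac{\varepsilon/2}{1-\varepsilon/2}\cdot\varepsilon(1-\varepsilon/2)=\frac{\varepsilon^2}2.$$

*Part (b).* Let $\pi^*$ assign each type to its best provider in $A$. Then $G(\pi^*)=f(A)$ and $\mathbb E\theta\le1-\varepsilon$. The second inequality of (7) at $r=\sqrt{1-\varepsilon}$ gives $\Pi\ge(1-\sqrt{1-\varepsilon})^2$.

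For the other bound, put $r_0=1-\varepsilon/2$ and $\delta=(1-\theta/r_0)^+$. Since $z(\theta/r_0)\ge2\delta(1-\delta)$,

$$r_0-\theta\le r_0\delta\le\frac{r_0}2z(\theta/r_0)+r_0\delta^2=\frac{r_0}2z(\theta/r_0)+\frac2{r_0}\int_0^{r_0}r\,(1-\theta/r)^+\,dr.$$

Take expectations, and use (7) together with $r\le r_0\le1$:

$$\frac\varepsilon2\le\frac\Pi\varepsilon+2\Pi\int_0^{r_0}\frac{dr}{1-r}=\Pi\Bigl(\frac1\varepsilon+2\ln\frac2\varepsilon\Bigr).$$

Rearranging gives the claim. ∎

### A.5 Proof of Theorem 3.8

Give each provider a private type with zero revenue and score $\Lambda$. The reference design may be assumed to give each of its providers that type in full. In any design, the score from these types is at most the retention bonus. So we may assume $\Lambda=0$.

For each multiple $q\in(0,1)$ of $\eta$, set $r=1-q^2$, $H_{ui}=q^2R_{ui}+s_{ui}$ and $\gamma'=2q/(1-q)$. Create classes $(i,\gamma)$, with $\gamma$ on a grid specified below. Choose $w_u^2$ between $1$ and $1+\eta$ times $R_{ui}/\gamma+H_{ui}/\gamma'$, and let

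$$\nu(a)=(1-q)\langle H_i,a\rangle,\qquad\mathcal K=\bigl\{a\in[0,1]^{\mathcal U}:\langle R_i,a\rangle-\gamma\nu(a)/2\ge c_i/r\bigr\}.$$

Run Algorithm 1. Lemma 3.3 with $(R_i,\gamma)$ shows that the design is viable. With $(H_i,\gamma')$ it shows that each offer contributes at least its value to $\mathcal J$. Hence $\mathcal J(r,\pi)\ge(1-\eta)Q$. Return the best design over all $q$.

Suppose $2q^2\le\varepsilon$, and let $a$ be the column of $\pi^*$ for a provider $i$ in use. Then

$$c_i/r\le\frac{1-2q^2}{1-q^2}\,G_i^*\le(1-q^2)\,G_i^*.$$

So $a\in\mathcal K$ whenever $\gamma\le\gamma^*:=2q^2G_i^*/\nu(a)$. The ratio $G_i^*/\langle H_i,a\rangle$ lies between $c_i/\sum_uH_{ui}$ and $q^{-2}$. A geometric grid of polynomial size therefore contains some $\gamma\in[\gamma^*/(1+\eta),\gamma^*]$. For that class,

$$M\le(1+\eta)^2\,\nu(a)\Bigl(\frac1{2q^2}+\frac1{2q}\Bigr),\qquad\frac{\nu(a)^2}M\ge\frac{2q^2}{(1+\eta)^2}\cdot\frac{1-q}{1+q}\,\langle H_i,a\rangle.$$

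Also $H_{ui}\ge(q^2/\varepsilon)(\varepsilon R_{ui}+s_{ui})$. By (4), the ratio achieved is at least

$$\frac{2q^4}\varepsilon\cdot\frac{1-q}{1+q}-O(\eta).$$

The main term is Lipschitz in $q$ on $[0,\sqrt{\varepsilon/2}]$, uniformly in $\varepsilon$. Take the largest grid value $q\le\sqrt{\varepsilon/2}$. If there is none, the claimed bound is negative and holds trivially. ∎

### A.6 Proof of Theorem 4.1

We use Feige's covering theorem [3], in the form for regular set systems given in [5].

> For all $\eta,C>0$, given $k$ and a family of subsets of a ground set $U$, each of size $|U|/k$, it is NP-hard to distinguish two cases. **Yes:** some $k$ of the sets partition $U$. **No:** for every $\ell\le Ck$, any $\ell$ sets cover at most a fraction $1-(1-1/k)^\ell+\eta$ of $U$.

Bounded $k$ can be handled by enumeration, and $C$ can be chosen with $e^{-C}\le\eta$. After rescaling $\eta$, we may thus assume that in the No case any $xk$ sets cover at most a fraction $1-e^{-x}+\eta$, for all $x\ge0$.

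*The gadget.* A gadget of size $p$ and margin $m\in(0,1)$ has a type for each element and a provider for each set. Put $R_{ui}=p/|U|$ if set $i$ contains $u$, and $R_{ui}=0$ otherwise. Put $c_i=p(1-m)/k$.

Any $xk$ providers have revenue at most $p\min\{1,x\}$ and cost $p(1-m)x$. In the Yes case the first best is therefore $pm$. It has margin $m$, and the partition attains it at take rate $m$.

In the No case, consider a viable design with share $r$ that uses $xk$ providers and has revenue $pg$. Put $\lambda=r/(1-m)$. Summing the viability constraints gives $x\le\lambda g$, and so $g\le1-e^{-\lambda g}+\eta$. For $\eta=0$ this forces $g\le\beta(\lambda)$. By compactness and the continuity of $\beta$,

$$g\le\beta\bigl(r/(1-m)\bigr)+o(1)\qquad\text{as }\eta\to0,\text{ uniformly in }r\in[0,1].\tag{8}$$

The value of an algorithm's output can be checked. It therefore suffices to bound what is attainable in the No case.

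*Part (a).* Use one gadget with $p=1$ and $m=\varepsilon$. In the No case every set has profit at most

$$\max_x\,[1-e^{-x}-(1-\varepsilon)x]+\eta=\varepsilon h(\varepsilon)+\eta.$$

*Part (b).* We first show that, for $\lambda>1$ and $\delta=1-1/\lambda$,

$$\beta(\lambda)\le2\delta-\delta^2/6.\tag{9}$$

We have $\lambda=-\ln(1-\beta)/\beta=\sum_{j\ge0}\beta^j/(j+1)$. This is at most $1/(1-\beta)$, so $\delta\le\beta$. The series $\lambda\cdot(1-\beta/2-\beta^2/12)$ has constant term $1$ and no linear term. For $j\ge2$, its $j$th coefficient is $\frac{j-1}{2j(j+1)}-\frac1{12(j-1)}\ge0$. Hence $\delta\ge\beta/2+\beta^2/12$, and (9) follows.

Let $\varepsilon\le1/4$ and $L=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Take disjoint gadgets $l=0,\dots,L$, all built from the same set system. For $l\ge1$, put $m_l=2^{-l}\ge\sqrt\varepsilon$ and $p_l=4^l\varepsilon^2/10$. Choose $p_0$ and $m_0$ so that $\sum_lp_l=1$ and $\sum_lp_lm_l=\varepsilon$. Since $\sum_{l\ge1}p_l<\varepsilon$, we have $p_0>0$ and $0<m_0<\varepsilon$. In the Yes case, $\mathrm{FB}=\varepsilon$ and the margin is $\varepsilon$.

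In the No case, consider take rate $t<1$ and put $\delta_l=(m_l-t)^+/(1-t)\le m_l$. By (8) and (9), the profit is at most

$$t\sum_lp_l\bigl(2\delta_l-\delta_l^2/6\bigr)+o(1).$$

If $t\ge m_0$, only gadgets $l\ge1$ with $2^l<1/t$ contribute. The main term is then at most

$$2t\sum_{l:\,2^l<1/t}2^l\varepsilon^2/10\le0.4\,\varepsilon^2.$$

If $t<m_0$, then $\sum_lp_l\delta_l=(\varepsilon-t)/(1-t)\le\varepsilon-t+\varepsilon^2$. Also $\delta_l\ge m_l/2$ for $l\ge1$, so $\sum_lp_l\delta_l^2\ge L\varepsilon^2/40$. The main term is then at most

$$2t\Bigl(\varepsilon+\varepsilon^2-\frac{L\varepsilon^2}{480}-t\Bigr)\le\frac{\varepsilon^2}2\Bigl(1+\varepsilon-\frac{L\varepsilon}{480}\Bigr)^2.$$

For small $\varepsilon$, both bounds are at most $\frac{\varepsilon^2}2(1-c_0\,\varepsilon\ln\frac1\varepsilon)$ for an absolute constant $c_0>0$. Letting $\eta\to0$ with $\varepsilon$ fixed completes the proof. ∎

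### A.7 Proof of Theorem 4.3

*Hardness.* Use one gadget with $p=1$ and $m=1-r$. In the Yes case, $\mathrm{OPT}(r)=1$. In the No case, (8) bounds the revenue at share $\lambda r$ by $\beta(\lambda)+o(1)$, for all $\lambda$ at once. This proves (a).

Revenues in the gadget are at most $1$. An algorithm achieving (b) with $+\eta$ would therefore exceed the No bound with constant probability in the Yes case, and never in the No case. This would give NP = RP.

*Step 1: relaxation and sampling.* Solve the linear program

$$V=\max\Bigl\{\sum_{u,i}R_{ui}b_{ui}\;:\;0\le b_{ui}\le y_i\le1,\ \ \sum_ib_{ui}\le1,\ \ r\sum_uR_{ui}b_{ui}\ge c_iy_i\Bigr\}.$$

Every viable design with share $r$ is feasible, so $V\ge\mathrm{OPT}(r)$. For $y_i>0$, put $a_i=b_i/y_i$ and $V_i=\langle R_i,a_i\rangle\ge c_i/r$.

Let $x=\bar\lambda\beta(\bar\lambda)$. Form a multiset $S_0$ with an independent Poisson$(xy_i)$ number of copies of each provider $i$. A copy $e$ inherits $a_e$, $R_e$ and $V_e$ from its provider.

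*Step 2: an assignment with a potential.* On type $u$, each copy $e$ independently draws a bid $Y_{ue}$. With probability $a_{ue}$ the bid is exponential with mean $R_{ue}$, and otherwise it is $0$. For a multiset $S$, let $p_{ue}(S)$ be the probability that $e$'s bid is positive and the highest in $S$. This defines an assignment.

Put $\Phi(S)=\sum_u\mathbb E\max_{e\in S}Y_{ue}$. Exponential variables are memoryless, so a winning bid exceeds the best other bid by $R_{ue}$ in expectation. Thus

$$\Phi(S)-\Phi(S-e)=\sum_uR_{ue}\,p_{ue}(S).\tag{10}$$

Write $\mathrm{Ein}(x)=\int_0^x(1-e^{-t})\,dt/t$. Under the sampling of $S_0$, the number of bids on $u$ above $\tau>0$ is Poisson with mean $x\sum_ib_{ui}e^{-\tau/R_{ui}}$, where terms with $R_{ui}=0$ are omitted. Concavity and $\sum_ib_{ui}\le1$ give

$$\mathbb E\,\Phi(S_0)\ge\sum_{u,i}b_{ui}\int_0^\infty\Bigl(1-\exp\bigl(-xe^{-\tau/R_{ui}}\bigr)\Bigr)d\tau=V\,\mathrm{Ein}(x).\tag{11}$$

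For $R_{ue}>0$ we have

$$p_{ue}=a_{ue}\int_0^1\prod_{e'\ne e,\ R_{ue'}>0}\bigl(1-a_{ue'}\,q^{R_{ue}/R_{ue'}}\bigr)\,dq.$$

The integrand is monotone and lies in $[0,1]$. Riemann sums therefore give nonnegative rationals $\hat p_{ue}\in[p_{ue}-\eta a_{ue},\,p_{ue}]$ in polynomial time. Call $\langle R_e,\hat p_e\rangle/V_e\le1$ the *fill* of $e$ in $S$.

*Step 3: deletion.* Starting from $S_0$, repeatedly delete a copy of least fill until none is left. Let $\phi_e$ be the fill of $e$ when it is deleted. Telescoping (10) gives

$$\Phi(S_0)\le\sum_e(\phi_e+\eta)V_e.$$

Let $S^\lambda$ be the first multiset in this sequence in which every fill is at least $1/\lambda$. Let $\pi^\lambda$ be the assignment given by $\hat p$ on $S^\lambda$. Each copy in it earns at least $V_e/\lambda$, so the design $(\lambda r,\pi^\lambda)$ is viable.

A copy has the least fill at the moment it is deleted. Hence $e\in S^\lambda$ whenever $1/\lambda\le\phi_e$, and

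$$\int_1^{\bar\lambda}G(\pi^\lambda)\frac{d\lambda}\lambda\ge\sum_eV_e\int_1^{\bar\lambda}\mathbf 1[e\in S^\lambda]\frac{d\lambda}{\lambda^2}\ge\sum_eV_e\Bigl(\phi_e-\frac1{\bar\lambda}\Bigr)\ge\Phi(S_0)-\Bigl(\frac1{\bar\lambda}+\eta\Bigr)\sum_eV_e.$$

By (11) and $\mathbb E\sum_eV_e=xV$, the expectation is at least $V\,[\mathrm{Ein}(x)-x/\bar\lambda-\eta x]$.

Finally, $x(\lambda)=\lambda\beta(\lambda)$ satisfies $\mathrm{Ein}'(x(\lambda))=1/\lambda$. So $\mathrm{Ein}(x(\lambda))-x(\lambda)/\lambda$ has derivative $\beta(\lambda)/\lambda$, and it vanishes at $\lambda=1$. Its value at $\bar\lambda$ is therefore $\int_1^{\bar\lambda}\beta(\lambda)\,d\lambda/\lambda$. ∎

## References

[1] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng. 2026. Compensation design. arXiv:2607.14438.

[2] O. Ben-Porat and R. Torkan. 2023. Learning with exposure constraints in recommendation systems. arXiv:2302.01377.

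[3] U. Feige. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 4.

[4] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh. 2013. PASS approximation: A framework for analyzing and designing heuristics. *Algorithmica* 66, 2.

[5] U. Feige, L. Lovász, and P. Tetali. 2004. Approximating min sum set cover. *Algorithmica* 40, 4.

[6] U. Feige and J. Vondrák. 2010. The submodular welfare problem with demand queries. *Theory of Computing* 6.

[7] A. V. Goldberg, J. D. Hartline, and A. Wright. 2001. Competitive auctions and digital goods. In *SODA*.

[8] S. Hart and A. Mas-Colell. 1989. Potential, value, and consistency. *Econometrica* 57, 3.

[9] D. Huttenlocher, H. Li, L. Lyu, A. Ozdaglar, and J. Siderius. 2024. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

[10] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. 2021. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *Proceedings of the VLDB Endowment* 14, 10.

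[11] E. Kalai and D. Samet. 1987. On weighted Shapley values. *International Journal of Game Theory* 16, 3.

[12] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 5.

[13] S. O. Krumke and C. Thielen. 2013. The generalized assignment problem with minimum quantities. *European Journal of Operational Research* 228, 1.

[14] Y. Liu, Z. Zheng, J. Rong, L. Yan, F. Wu, and G. Chen. 2026. Joint incentive contract and assignment design for mobile networked platforms with endogenous supply. In *MobiHoc*.

[15] L. Lovász. 1966. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica* 1.

[16] M. Mladenov, E. Creager, O. Ben-Porat, K. Swersky, R. Zemel, and C. Boutilier. 2020. Optimizing long-term social welfare in recommender systems: A constrained matching approach. In *ICML*.

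[17] T. S. Motzkin and E. G. Straus. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.

[18] H. Moulin and S. Shenker. 2001. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory* 18, 3.

[19] A. Vetta. 2002. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*.

[20] D. Zuckerman. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3.
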